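# Eliciting Information with Bounded Payments and a Random Number of Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal who pays an expert on the basis of one observed outcome can elicit a regular continuous parameter exactly when its level sets are convex (Lambert, 2009). This paper lets the payment, bounded for each report, depend on $N$ independent draws from a finite outcome space, where $N$ is random and independent of the draws. I show that every continuous parameter can be elicited if and only if
$$\sum_{m\ge1} m^{-3/2}\sqrt{\log\bigl(1/\Pr[N>m]\bigr)}<\infty .$$
When the series converges, a menu of claims about the distribution can be elicited exactly when each claim defines a closed set. Convergence is compatible with $\mathbb E[N]\le1+\varepsilon$. When the series diverges, a Baire-generic continuous parameter cannot be elicited, even by sequential sampling subject to the same tail bound. For every law of $N$ and every domain of distributions, I also characterize the ordinal information that admits an accuracy rewarding contract of finite variation. Lambert's criterion is recovered at $N=1$.

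## 1 Introduction

Suppose a manufacturer asks a supplier for the variance, the entropy, or a confidence interval of the quality of its parts. She intends to inspect one part and to pay according to the report and the result. Lambert (2009) determined when such a payment can make honesty the only best response. A regular continuous parameter can be elicited if and only if its level sets are convex, and it can then be elicited with payments that increase with accuracy (his Theorem 3.1). A finite menu of answers can be elicited if and only if it forms a power diagram (his Theorem 4.1). All three of the manufacturer's questions fail these tests.

She could inspect several parts. Casalaina-Martin et al. (2017) showed that this helps, and that the variance needs only two observations. With a fixed sample size, however, expected payments are polynomials in the distribution, and algebraic restrictions take the place of convexity.

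This paper considers a principal who usually inspects one part and occasionally inspects more. Its first purpose is to find exactly how often she must take a large sample for the restrictions to disappear. Theorem 3.1 shows that, with payments bounded for each report, the answer is the series displayed in the abstract.

If the series converges, the convexity and power diagram criteria are both replaced by closedness. Every continuous real parameter then has an accuracy rewarding contract with payments in $[0,1]$. If it diverges, most continuous parameters, in the sense of Baire category, have no strictly proper contract, and neither do confidence intervals. The theorem assumes no regularity of the law of $N$, and none in the way payments depend on the report. For tails of the form $\exp(-m/(\log m)^\gamma)$, the restrictions disappear exactly when $\gamma>2$.

The second purpose is to give a criterion that applies on both sides of this threshold. Theorem 4.1 characterizes the ordinal information that admits an accuracy rewarding contract of finite variation. It allows any law of $N$, any set of admissible distributions, discontinuous parameters, and overlapping answers. Finite variation is no restriction when $N$ is bounded. For one observation and a continuous parameter on a convex domain, the criterion reduces to Lambert's.

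Section 2 sets out the model. Section 3 presents the threshold and Section 4 the criterion for ordinal information. Section 5 reviews earlier work, and Section 6 concludes. The proofs are in the appendix.

## 2 The model

I follow the model of Lambert (2009), with a principal, Alice, and a risk-neutral expert, Bob. The outcome space $\Omega$ is finite, $|\Omega|\ge2$, and $\Delta$ is the simplex of distributions on it. The true distribution $p$ lies in a known nonempty set $\mathcal P\subseteq\Delta$.

After Bob reports, Alice observes a sample $s=(\omega_1,\dots,\omega_N)$ of independent draws from $p$. The size $N\in\{0,1,2,\dots\}$ has a known law and is independent of the draws. Lambert's model is the case $N\equiv1$.

### 2.1 Information sets

An *information set* $\mathcal S$ is a family of nonempty subsets of $\mathcal P$ that covers $\mathcal P$. Bob announces one element $A\in\mathcal S$. His report is *true* under $p$ if $p\in A$.

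A *parameter* is a function $\Gamma:\mathcal P\to\mathbb R$. It is identified with its family of level sets $A_x=\{\Gamma=x\}$, $x\in\Gamma(\mathcal P)$. A continuous parameter is *regular* if none of its level sets has an interior point.

An information set is *ordinal* if it is given as $\{A_x\}_{x\in R}$, with $R\subseteq\mathbb R$ and the $A_x$ distinct, and if $A_x\cap A_z\subseteq A_y$ whenever $x<y<z$. In words, a report between two true reports is true. Every parameter is ordinal, and so is the set-valued median.

### 2.2 Compensation schemes

A *security* is a bounded real function $g$ on the set $\bigcup_{m\ge0}\Omega^m$ of samples. It pays $g[s]$, its norm is $\|g\|=\sup_s|g[s]|$, and its *value* is
$$g(p)=\sum_{m\ge0}\Pr[N=m]\sum_{s\in\Omega^m}g[s]\,p^s,\qquad p^s=\prod_l p[\omega_l].$$
The value is continuous on $\Delta$, being a uniform limit of polynomials.

A *contract* $\Pi$ assigns a security $\Pi(A)$ to each report, with value $\Pi(A,p)$. The norms need not be bounded across reports. The contract is *strictly proper* if, for every $p\in\mathcal P$, the maximizers of $A\mapsto\Pi(A,p)$ are exactly the true reports.

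For ordinal information, write $\Pi(x)$ for $\Pi(A_x)$. A strictly proper contract is *accuracy rewarding* if $\Pi(x,p)<\Pi(y,p)$ in each of two cases: $x<y\le z$ for all true reports $z$, or $z\le y<x$ for all true reports $z$.

A contract has *finite variation* if, for all $x<y$ in $R$, the sums $\sum_i\|\Pi(x_{i+1})-\Pi(x_i)\|$ are bounded over all chains $x=x_0<\dots<x_k=y$ in $R$. Contracts that are Lipschitz in the report, uniformly over samples, have this property.

### 2.3 Notation

Let $\tau_m=\Pr[N>m]$. The threshold condition is
$$\sum_{m\ge1}\frac{\sqrt{\log(1/\tau_m)}}{m^{3/2}}<\infty. \tag{$\star$}$$
It fails if some $\tau_m$ is zero.

Topological notions are relative to $\Delta$, or to $\mathcal P$ where indicated. The closed Euclidean ball of $\Delta$ with center $q$ and radius $\theta$ is $B(q,\theta)$. The space $C(\Delta)$ of continuous parameters carries the norm $\|\cdot\|_\infty$. A set is *meager* if it is a countable union of nowhere dense sets.

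For ordinal information, put
$$L_x=\bigcup_{z\le x}A_z,\qquad U_y=\bigcup_{z\ge y}A_z .$$
For $x<y$, the symmetric difference $L_x\triangle U_y$ is the set of distributions under which an accuracy rewarding contract must rank $x$ and $y$ strictly (Lemma B.1).

## 3 Continuous and closed information sets

In this section $\mathcal P=\Delta$. One restriction holds for every law of $N$. Under a strictly proper contract,
$$A=\bigcap_{A'\in\mathcal S}\{p:\Pi(A,p)\ge\Pi(A',p)\},$$
so every element of $\mathcal S$ is closed. The main result says when this is the only restriction.

**Theorem 3.1.** *The following statements about the law of $N$ are equivalent.*

*(a) Condition $(\star)$ holds.*

*(b) Every information set whose elements are closed admits a strictly proper contract.*

*(c) Every continuous parameter admits an accuracy rewarding contract.*

*(d) Every regular continuous parameter admits a strictly proper contract.*

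*(e) Some information set with two distinct elements whose intersection has nonempty interior admits a strictly proper contract.*

*If they hold, the payments in (b) and (c) can be taken in $[0,1]$, and those in (c) infinitely differentiable in the report. If they fail, the parameters that admit a strictly proper contract form a meager subset of $C(\Delta)$.*

The intuition is as follows. What Alice needs is a security whose value is positive near a given distribution and exactly zero elsewhere. By adding such securities, she can charge a penalty whose expectation vanishes precisely when Bob's report is true.

Let $m_j$ be the sample size that is exceeded with probability about $e^{-j}$. At the cost of stakes $e^{O(j)}$, Alice can create values that oscillate on the scale $(jm_j)^{-1/2}$. Condition $(\star)$ says that these scales are summable, and they can then be combined into a function with small support. Conversely, a value that vanishes on an interval must stay small over a distance proportional to the sum of the same scales. If the sum is infinite, the value vanishes everywhere.

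**Example 3.1.** Suppose $\tau_m=\exp(-m/(\log m)^\gamma)$ for large $m$. The terms of $(\star)$ are then $m^{-1}(\log m)^{-\gamma/2}$, so the condition holds exactly when $\gamma>2$. It fails for bounded, Poisson and geometric sample sizes.

Multiplying $\tau_m$ by a positive constant does not affect $(\star)$. So, for any $\varepsilon>0$, Alice can satisfy it with $\Pr[N=1]\ge1-\varepsilon$, with $\mathbb E[N]\le1+\varepsilon$, and with all moments of $N$ finite. This one sampling plan serves for the variance, the entropy, and every other continuous parameter, on every finite outcome space. By (b), it also serves for all continuous vector-valued parameters.

**Example 3.2.** Let $\Omega=\{1,2,3\}$. Call $[a,b]$ a 90% confidence interval if it has probability at least $0.9$ and removing either endpoint leaves probability at most $0.9$. Lambert's Example 4.3 shows that one observation cannot elicit such an interval. The associated sets of distributions are closed, and both $[1,2]$ and $[2,3]$ are true near $(0.08,0.84,0.08)$. By (b) and (e), a confidence interval can be elicited if and only if $(\star)$ holds.

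Alice might hope to do better by deciding when to stop as the data arrive. In a *sequential contract*, each report determines a possibly randomized stopping time $T$ for the draws. It also determines a bounded payment, which depends on the first $T$ draws and on the randomization.

**Proposition 3.2.** *Suppose $(\star)$ fails. The negation of (e) and the meagerness statement of Theorem 3.1 remain true for sequential contracts that satisfy $\Pr_p[T>m]\le\tau_m$ for all reports, all $p$ and all $m$.*

The threshold also extends beyond finite outcome spaces. In the next statement, distributions are Borel probability measures and securities are bounded Borel functions.

**Proposition 3.3.** *Let $\Omega$ be a separable metric space with at least two points. Every information set with weakly closed elements admits a strictly proper contract if and only if $(\star)$ holds. In that case every weakly continuous parameter admits an accuracy rewarding contract.*

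This applies, for instance, to the expected shortfall of a quantity that takes values in a given bounded interval.

## 4 Ordinal information sets

I now let the law of $N$ and the domain $\mathcal P$ be arbitrary, and fix an ordinal information set $\{A_x\}_{x\in R}$.

A *cut* is a partition of $R$ into nonempty sets $R^-$ and $R^+$, with every element of $R^-$ below every element of $R^+$. It lies *between* $x$ and $y$ if $x\in R^-$ and $y\in R^+$. A *separator* for the cut is a security whose value is nonpositive on $A_z$ for all $z\in R^-$ and nonnegative on $A_z$ for all $z\in R^+$.

**Theorem 4.1.** *An ordinal information set admits an accuracy rewarding contract of finite variation if and only if the following condition holds.*

*(S) For all $x<y$ in $R$ and all $p\in L_x\triangle U_y$, some cut between $x$ and $y$ has a separator whose value at $p$ is nonzero.*

*The payments can then be taken in $[0,1]$. If $N$ is bounded, the equivalence also holds without the requirement of finite variation.*

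For sufficiency, Alice selects countably many separators and gives Bob those whose cuts lie below his report. For necessity, one differentiates the contract with respect to its own variation. Almost every derivative is a separator.

When $N\equiv m$, the values of securities are the polynomials of degree at most $m$. Theorem 4.1 then gives an exact criterion with no assumption on the contract. For $m=1$, it yields Lambert's theorem for single-valued parameters, without his assumption on the interiors of level sets.

**Corollary 4.2.** *Let $N\equiv1$ and let $\mathcal P$ be convex. Suppose the parameter $\Gamma$ has the intermediate value property on every segment of $\mathcal P$. Then $\Gamma$ admits a strictly proper (resp. accuracy rewarding) contract if and only if its level sets are convex.*

At the other extreme, the criterion is purely topological.

**Corollary 4.3.** *Under $(\star)$, an ordinal information set admits an accuracy rewarding contract if and only if all the sets $L_x$ and $U_x$ are closed in $\mathcal P$.*

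**Example 4.1.** Let $\Omega=\{1,2,3\}$, let $Q=\{p:p[1]+p[2]\ge1/2\}$, and let $q^*$ be the point mass at $3$. Take any $\mathcal P\supseteq Q\cup\{q^*\}$ and any parameter that equals $p[1]/(p[1]+p[2])$ on $Q$. Choose $0<x<y<1$ with $\Gamma(q^*)\notin[x,y]$.

By continuity, a separator for a cut between $x$ and $y$ has value zero on $Q\cap\{\Gamma=u\}$ for some $u\in[x,y]$. This set is a segment whose extension passes through $q^*$. If $(\star)$ fails, Lemma A.4 forces the value at $q^*$ to be zero, so (S) fails.

With $\mathcal P=\Delta$, this gives an infinitely differentiable parameter that has an accuracy rewarding contract of finite variation only under $(\star)$. With $\mathcal P=Q\cup\{q^*\}$, $\Gamma(q^*)=2$ and $N\equiv1$, it shows that continuity and convex level sets do not suffice to reward accuracy on a nonconvex domain.

The contracts themselves have the following description.

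**Theorem 4.4.** *Fix $x_0\in R$. A contract is accuracy rewarding and of finite variation if and only if*
$$\Pi(x)[s]=\Pi(x_0)[s]+\int_0^{\sigma(x)}g_t[s]\,dt \tag{4.1}$$
*for a strictly increasing $\sigma:R\to\mathbb R$ with $\sigma(x_0)=0$ and securities $g_t$ such that:*

*(i) $\|g_t\|\le1$, and $t\mapsto g_t[s]$ is measurable for each $s$;*

*(ii) for almost every $t$ in the convex hull of $\sigma(R)$, $g_t$ is a separator for the cut $(\{\sigma\le t\},\{\sigma>t\})$;*

*(iii) for $x<y$ and $p\in L_x\triangle U_y$, we have $g_t(p)\neq0$ on a subset of $(\sigma(x),\sigma(y))$ of positive measure.*

Lambert's auction interpretation therefore carries over. When $\sigma$ is bounded, Bob in effect bids $\sigma(x)$ against a uniform reserve $t$. If he wins, he receives a fixed multiple of $g_t$.

## 5 Related literature

The necessity of convex level sets goes back to Osband (1985). Sufficiency for regular continuous parameters is due to Lambert, Pennock and Shoham (2008) and Lambert (2009). Steinwart et al. (2014) extended it to convex classes of densities on infinite outcome spaces. Their oriented identification functions are the antecedents of the separators used here. Representations such as (4.1) appear in these papers, in Schervish (1989), and in Ehm et al. (2016). Frongillo and Kash (2021) study a different way around convexity, which is to ask for additional reports.

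The closest work is Casalaina-Martin et al. (2017), on a fixed number of observations. They give necessary conditions and sufficient conditions for real parameters, and a Voronoi characterization for finite information. They also exhibit a smooth parameter on the open simplex that no fixed sample size elicits within their class of smooth, identifiable schemes.

Frongillo, Kimpara and Waggoner (2022) use Poisson sample sizes to implement losses for generative models. Azrieli et al. (2025) use data from a statistical experiment to elicit beliefs about its parameter. Their Poisson example estimates a complex exponential without bias, and Lemma A.2 starts from the same identity. That lemma also uses the familiar device of dividing the $k$th term of a series by $\Pr[N\ge k]$ (see Rhee and Glynn, 2015).

A second related literature concerns Bernoulli factories. For two outcomes, the theorem of Keane and O'Brien (1994) already gives a version of (b), with a sampling rule that depends on the question and no bound on its tail. Nacu and Peres (2005) showed that exponential tails correspond to analytic functions, which explains the failure of (e) for such tails. Lemma A.4 follows them in extending expected values to complex arguments. Holtz, Nazarov and Peres (2011) relate polynomial tails to Hölder smoothness. The threshold $(\star)$ lies between these two regimes.

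The analytic methods come from the Denjoy–Carleman theory of quasianalytic functions. The infinite convolution in Lemma A.3 is classical (Ingham, 1934). Lemma A.4 is modeled on the uniqueness theorem of Beurling (1961), and on arguments that spread smallness step by step, as in Borichev, Nazarov and Sodin (2004). Beurling's theorem, applied directly to polynomial approximations with error $\tau_m$, requires $\sum_m m^{-2}\log(1/\tau_m)=\infty$. In Example 3.1 that covers only $\gamma\le1$. The exact threshold uses the further fact that the approximating polynomials are expectations of bounded payments.

## 6 Summary and conclusions

Convexity is the criterion for continuous parameters when Alice sees one outcome. When she sees a random number of independent outcomes and payments are bounded for each report, a single series decides whether any restriction beyond closedness remains. The extra sampling needed can be arbitrarily rare, and sequential sampling does not lower the threshold. For ordinal information, one separation condition governs accuracy rewarding contracts of finite variation under every sampling law.

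Two limitations should be noted. First, the results concern the existence of strict incentives, and the incentives constructed here can be very weak near the truth. Second, when $(\star)$ fails, I do not characterize the information that admits a contract that is merely strictly proper. Nor, when $(\star)$ fails and $N$ is unbounded, does Theorem 4.1 cover accuracy rewarding contracts of infinite variation.

## A Proofs of Section 3

For integers $m,j\ge1$, put
$$w_m=\log(1/\tau_m),\qquad m_j=\min\{m\ge1:\tau_m\le e^{-j}\},\qquad r_j=\sqrt{j\,m_j}.$$
All three sequences are nondecreasing.

**Lemma A.1.** *Condition $(\star)$ holds if and only if $\sum_j1/r_j<\infty$. In that case $w_m/m\to0$ and $j/m_j\to0$.*

*Proof.* We have $m\ge m_j$ if and only if $j\le w_m$. Hence
$$\sum_{j\ge1} j^{-1/2}\sum_{m\ge m_j}m^{-3/2}=\sum_{m\ge1}m^{-3/2}\sum_{1\le j\le w_m}j^{-1/2}.$$
The inner sum on the left lies between $2m_j^{-1/2}$ and $3m_j^{-1/2}$. The inner sum on the right lies between $\sqrt{w_m}-1$ and $2\sqrt{w_m}$. This proves the equivalence.

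Under $(\star)$,
$$2\sqrt{w_m/m}\le\sum_{k\ge m}k^{-3/2}\sqrt{w_k}\to0 .$$
Every $w_m$ is finite, so $m_j\to\infty$, and $j/m_j\le w_{m_j}/m_j\to0$. ∎

### A.1 Securities when the series converges

Assume $(\star)$ in this subsection. Let $\phi:\Omega\to\mathbb R^d$ satisfy $\|\phi(\omega)\|_1\le1$ for all $\omega$, and write $\mathbb E_p\phi$ for its mean under $p$.

**Lemma A.2.** *There is $j_0$ such that, for $j\ge j_0$ and $\xi\in\mathbb R^d$ with $\|\xi\|_\infty\le r_j$, some complex-valued security $g_{j,\xi}$ has value $\exp(i\langle\xi,\mathbb E_p\phi\rangle)$ and norm at most $2e^{6j}$. Its payoffs are polynomials in $\xi$.*

*Proof.* Let $\lambda=m_j/10$ and define
$$g_{j,\xi}[\omega_1,\dots,\omega_m]=e^{-\lambda}\sum_{k=0}^m\frac{1}{k!\,\Pr[N\ge k]}\prod_{l=1}^k\bigl(\lambda+i\langle\xi,\phi(\omega_l)\rangle\bigr).$$
Each factor has modulus at most
$$\sqrt{\lambda^2+r_j^2}\le\lambda+r_j^2/(2\lambda)=\lambda+5j.$$
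So
$$\|g_{j,\xi}\|\le e^{-\lambda}\sum_{k\ge0}\frac{(\lambda+5j)^k}{k!\,\Pr[N\ge k]}.$$

By Lemma A.1, we can choose $j_0$ so that, for $j\ge j_0$, we have $m_j\ge2$, $\lambda+5j\le m_j/9$, and $\tau_k\ge e^{-k/2}$ for all $k>m_j$.

For $k\le m_j$, $\Pr[N\ge k]\ge\tau_{m_j-1}>e^{-j}$. These terms contribute at most $e^je^{-\lambda}e^{\lambda+5j}=e^{6j}$.

For $k>m_j$, the bound $k!\ge(k/e)^k$ gives $(\lambda+5j)^k/k!\le(e/9)^k\le e^{-k}$. These terms contribute at most $\sum_{k\ge3}e^{-k/2}<1$. This proves the norm bound.

The $k$th term of the payoff is present exactly when $N\ge k$. By independence and absolute convergence, the value is
$$e^{-\lambda}\sum_{k\ge0}\frac{(\lambda+i\langle\xi,\mathbb E_p\phi\rangle)^k}{k!}=\exp(i\langle\xi,\mathbb E_p\phi\rangle).\qquad∎$$

**Lemma A.3.** *For every open $O\subseteq\Delta$ there is a security $g_O$ of norm at most $1$ whose value is positive on $O$ and zero off $O$.*

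*Proof.* If $O$ is empty, take $g_O=0$. Otherwise fix $q\in O$. Choose $\phi$ as above and $\varepsilon>0$ such that $\|\mathbb E_p\phi-\mathbb E_q\phi\|_\infty<\varepsilon$ implies $p\in O$. For finite $\Omega$, the indicator vector of the outcome serves as $\phi$.

*Step 1.* Put $a_j=e^6/r_j$, and choose $J\ge j_0$ with $\sum_{j\ge J}a_j<\varepsilon/2$. Let $V',V'',V_J,V_{J+1},\dots$ be independent and uniform on $[-1,1]^d$. Set
$$Y=\sum_{j\ge J}a_jV_j,\qquad Z=\frac\varepsilon4(V'+V'').$$
The density of $Z$ is continuous, and is positive exactly on the open cube $(-\varepsilon/2,\varepsilon/2)^d$. That cube contains $-Y$. Hence $Y+Z$ has a continuous density $\psi$ with $\psi(0)>0$ and $\psi(v)=0$ for $\|v\|_\infty\ge\varepsilon$.

The characteristic function of $Y+Z$ is the even function
$$\chi(\xi)=\chi_Z(\xi)\prod_{j\ge J}\prod_{l=1}^d\frac{\sin(a_j\xi_l)}{a_j\xi_l},\qquad \chi_Z(\xi)=\prod_{l=1}^d\left(\frac{\sin(\varepsilon\xi_l/4)}{\varepsilon\xi_l/4}\right)^2 .$$

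*Step 2.* Let $j(\xi)$ be the least $j\ge J$ with $\|\xi\|_\infty\le r_j$. For each $j$ with $J\le j<j(\xi)$, one of the $d$ factors with index $j$ has modulus at most $1/(a_jr_j)=e^{-6}$. All factors have modulus at most $1$. By Lemma A.2,
$$|\chi(\xi)|\,\|g_{j(\xi),\xi}\|\le2e^{6J}\chi_Z(\xi),$$
and the right side is integrable. Therefore
$$h_q[s]=\operatorname{Re}\,(2\pi)^{-d}\int_{\mathbb R^d}\chi(\xi)\,e^{-i\langle\xi,\mathbb E_q\phi\rangle}\,g_{j(\xi),\xi}[s]\,d\xi$$
defines a security. By Fubini's theorem and Fourier inversion, its value is $\psi(\mathbb E_p\phi-\mathbb E_q\phi)$. This is nonnegative, positive at $q$, and zero off $O$.

*Step 3.* Countably many of the open sets $\{p:h_q(p)>0\}$ cover $O$, say those for $q_1,q_2,\dots$. Take $g_O=\sum_k2^{-k}h_{q_k}/\|h_{q_k}\|$. ∎

### A.2 Securities when the series diverges

Let $\mathcal F$ be the set of $f\in C(\Delta)$ such that, for every $m\ge1$, some $c:\Omega^m\to[-1,1]$ satisfies
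$$\Bigl|f(p)-\sum_{s\in\Omega^m}c[s]\,p^s\Bigr|\le\tau_m\qquad\text{for all }p\in\Delta. \tag{A.1}$$
The value of any security $g$ of norm at most $1$ lies in $\mathcal F$: take $c[\omega_1,\dots,\omega_m]=\sum_{k\le m}\Pr[N=k]\,g[\omega_1,\dots,\omega_k]$.

The set $\mathcal F$ is convex and symmetric. For each $m$, the polynomials in (A.1) form a compact set, and $\tau_m\to0$. So $\mathcal F$ is closed and totally bounded, hence compact.

Assume in the rest of this subsection that $(\star)$ fails.

**Lemma A.4.** *If $f\in\mathcal F$ vanishes on a nondegenerate subsegment of a segment $[p_0,p_1]\subseteq\Delta$, then it vanishes on $[p_0,p_1]$. In particular, if $f$ vanishes on a nonempty open set, then $f=0$.*

*Proof.* For complex $z$, write $p_z=(1-z)p_0+zp_1$. For $t\in[0,1]$, let $h(t)=f(p_t)$. Suppose $h=0$ on $[a-\delta,a]$, and let $a<b<1$. By symmetry and continuity, it suffices to show that $h(b)=0$. Decrease $\delta>0$ so that $2\delta\le a$ and $b\le1-2\delta$. Put
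$$\rho_j=\delta\min\bigl\{1,\sqrt{j/m_j}\bigr\}.$$

*Step 1: a complex bound.* Take $c$ from (A.1) with $m=m_j$, and let $F_j(z)=\sum_sc[s]\,p_z^s$. This polynomial satisfies $|h-F_j|\le e^{-j}$ on $[0,1]$.

For $t\in[\delta,1-\delta]$ we have $|p_1[\omega]-p_0[\omega]|\le p_t[\omega]/\delta$. Thus $|p_{t+iy}[\omega]|\le p_t[\omega]\sqrt{1+y^2/\delta^2}$, and
$$|F_j(t+iy)|\le\Bigl(\sum_\omega|p_{t+iy}[\omega]|\Bigr)^{m_j}\le\exp\bigl(m_jy^2/(2\delta^2)\bigr).$$
In particular, $|F_j|\le e^{j/2}$ on every closed disc of radius $\rho_j$ centered in $[a,b]$.

*Step 2: one step of propagation.* Let $j\ge16$ and $x\in[a,b]$. I claim that if $|h|\le e^{-j}$ on $[a-\delta,x]$, then $|h|\le e^{-j/2}$ on $[a-\delta,x+\rho_j/36]$.

The function $\zeta\mapsto\log|F_j(x+\rho_j\zeta^2)|$ is subharmonic on the half-disc $\{|\zeta|<1,\ \operatorname{Re}\zeta>0\}$. It is at most $j/2$ on the arc. On the diameter, $x+\rho_j\zeta^2\in[x-\rho_j,x]$, so it is at most $\log2-j$.

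The function $u(\zeta)=\frac2\pi\arg\frac{1+i\zeta}{1-i\zeta}$ is bounded and harmonic on the half-disc, with boundary values $1$ on the open arc and $0$ on the open diameter. For real $\zeta\in[0,1/6]$, $u(\zeta)=\frac4\pi\arctan\zeta\le\frac14$. By the maximum principle, on $[x,x+\rho_j/36]$,
$$|F_j|\le(2e^{-j})^{3/4}(e^{j/2})^{1/4}\le2e^{-5j/8}.$$
Hence $|h|\le3e^{-5j/8}\le e^{-j/2}$ there, which proves the claim.

*Step 3: iteration.* By Lemma A.1 and Cauchy's condensation test, $\sum_k\sqrt{2^k/m_{2^k}}=\infty$. So $\sum_k\rho_{2^k}=\infty$. Given $k_0\ge4$, choose $k_1$ with
$$\sum_{k_0<k\le k_1}\rho_{2^k}/36>b-a.$$
Start at $x=a$ and apply Step 2 with $j=2^{k_1},2^{k_1-1},\dots$, stopping once the right endpoint passes $b$. Each conclusion is the hypothesis of the next step, and only values $j\ge2^{k_0+1}$ are used. Hence $|h(b)|\le\exp(-2^{k_0})$. Since $k_0$ is arbitrary, $h(b)=0$.

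For the last assertion of the lemma, join a point of the open set to any other point of $\Delta$. ∎

**Lemma A.5.** *For all $\theta,\varepsilon>0$ there is $\eta\in(0,\theta]$ with the following property. If $f\in\mathcal F$ has a zero within distance $\eta$ of every point of some ball $B(q,\theta)$, then $\|f\|_\infty\le\varepsilon$.*

*Proof.* Otherwise there are counterexamples $(f_n,q_n)$ with $\eta_n\to0$. By compactness, we may assume $f_n\to f\in\mathcal F$ uniformly and $q_n\to q$. Then $\|f\|_\infty\ge\varepsilon$ and $f$ vanishes on $B(q,\theta/2)$. This contradicts Lemma A.4. ∎

**Lemma A.6.** *The parameters that admit a strictly proper contract form a meager subset of $C(\Delta)$.*

*Proof.* Call $\Gamma\in C(\Delta)$ *$k$-rough* if the following holds. Whenever
$$\min\Gamma+4/k\le x\le\max\Gamma-4/k\quad\text{and}\quad|y-x|\le1/k,$$
every $f\in\mathcal F$ that is nonpositive on $\{\Gamma=x\}$ and nonnegative on $\{\Gamma=y\}$ satisfies $\|f\|_\infty\le k^{-2}$.

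*Step 1: outside a meager set, $\Gamma$ is $k$-rough for infinitely many $k$.* Fix $\Gamma_0\in C(\Delta)$ and $k$. Choose $\theta\in(0,1]$ such that $\Gamma_0$ changes by at most $1/k$ over distances at most $2\theta$. Take $\eta$ from Lemma A.5 with $\varepsilon=k^{-2}$. Fix an outcome $\omega_0$ and let
$$\Gamma_1(p)=\Gamma_0(p)+\frac3k\sin\bigl(4\pi p[\omega_0]/\eta\bigr).$$
Each ball $B(p,\eta)$ contains $(1-\eta/2)p+(\eta/2)\Delta$, so the sine takes both values $\pm1$ on it.

I claim that every $\Gamma$ with $\|\Gamma-\Gamma_1\|_\infty<1/k$ is $k$-rough. Let $x,y,f$ be as in the definition. Since $\|\Gamma-\Gamma_0\|_\infty<4/k$, there is $q$ with $\Gamma_0(q)=x$.

Let $p\in B(q,\theta)$. On the convex set $B(p,\eta)$ we have $|\Gamma_0-x|\le1/k$. So $\Gamma$ takes a value above $x+1/k$ and a value below $x-1/k$ there, and hence takes both values $x$ and $y$. It follows that $f$ has a zero in $B(p,\eta)$. Lemma A.5 now proves the claim.

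Since $\|\Gamma_1-\Gamma_0\|_\infty\le3/k$, for each $K$ the parameters that are $k$-rough for some $k\ge K$ contain a dense open set. Intersecting over $K$ completes the step.

*Step 2: a nonconstant $\Gamma$ that is $k$-rough for infinitely many $k$ has no strictly proper contract.* Suppose $\Pi$ is one. For each integer $M\ge1$, let $D_M$ be the set of $x\in(\min\Gamma,\max\Gamma)$ with $\Pi(x,\cdot)/M\in\mathcal F$. These sets cover the interval. By Baire's theorem, some $D_M$ is dense in an open subinterval. Fix two points $x<y$ of $D_M$ in that subinterval.

Let $k$ be large and such that $\Gamma$ is $k$-rough. By density, there is a chain $x=x_0<\dots<x_\ell=y$ in $D_M$ with steps at most $1/k$ and $\ell\le2k(y-x)+1$. The function
$$f_i=\frac{\Pi(x_{i+1},\cdot)-\Pi(x_i,\cdot)}{2M}$$
lies in $\mathcal F$. By properness, it is nonpositive on $\{\Gamma=x_i\}$ and nonnegative on $\{\Gamma=x_{i+1}\}$. So $\|f_i\|_\infty\le k^{-2}$, and
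$$\|\Pi(y,\cdot)-\Pi(x,\cdot)\|_\infty\le2M\ell/k^2 .$$
Letting $k\to\infty$ gives $\Pi(x,\cdot)=\Pi(y,\cdot)$, which contradicts strict properness. The constant parameters are nowhere dense, so the lemma follows. ∎

### A.3 Proof of Theorem 3.1

*(a) implies (b).* Let $\Pi(A)=\frac12(1-g_{\Delta\setminus A})$, with the security of Lemma A.3. The payments lie in $[0,1]$. The value is $1/2$ if $p\in A$ and less than $1/2$ otherwise. Some report is true under every $p$, so $\Pi$ is strictly proper.

*(a) implies (c).* Enumerate the rationals as $u_1,u_2,\dots$. Let $\kappa(t)=e^{-1/t}$ for $t>0$ and $\kappa(t)=0$ otherwise. Define
$$\Pi(x)=\frac12-\sum_{k\ge1}2^{-k-1}\Bigl(\kappa(u_k-x)\,g_{\{\Gamma>u_k\}}+\kappa(x-u_k)\,g_{\{\Gamma<u_k\}}\Bigr).$$
At most one of the two terms with index $k$ is nonzero, so the payments lie in $[0,1]$. They are infinitely differentiable in $x$, because each derivative of $\kappa$ is bounded.

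For $x\le\Gamma(p)$,
$$\Pi(x,p)=\frac12-\sum_{k:\,u_k<\Gamma(p)}2^{-k-1}\kappa(u_k-x)\,g_{\{\Gamma>u_k\}}(p).$$
In passing from $x$ to $y\in(x,\Gamma(p)]$, no term of the sum increases, and the terms with $u_k\in(x,y)$ strictly decrease. So $\Pi(\cdot,p)$ is strictly increasing up to $\Gamma(p)$. By symmetry it is strictly decreasing afterwards. Hence $\Pi$ is accuracy rewarding.

*(c) implies (d).* This is immediate.

*(b) implies (e).* Take the two elements $\{p:p[\omega_0]\le2/3\}$ and $\{p:p[\omega_0]\ge1/3\}$.

*(e) implies (a).* Let $A\ne A'$ be the two elements and $\Pi$ the contract. The value of $\Pi(A)-\Pi(A')$ vanishes on $A\cap A'$, and a positive multiple of it lies in $\mathcal F$. If $(\star)$ failed, it would vanish everywhere by Lemma A.4. Strict properness would then give $A=A'$.

*(d) implies (a).* The parameters that are constant on a given nonempty open set form a proper closed subspace of $C(\Delta)$. Taking a countable base of $\Delta$, we see that the nonregular parameters form a meager set. If $(\star)$ fails, Lemma A.6 and Baire's theorem therefore give a regular parameter with no strictly proper contract.

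The final assertion of the theorem is Lemma A.6. ∎

### A.4 Proof of Proposition 3.2

Fix a report and scale its payment $W$ so that $|W|\le1$. For $s\in\Omega^m$, let $c[s]$ be the expectation of $W\mathbf 1\{T\le m\}$ over Alice's randomization when the first $m$ draws are $s$. This number lies in $[-1,1]$ and does not depend on $p$.

The function $p\mapsto\mathbb E_pW$ satisfies (A.1), because $\Pr_p[T>m]\le\tau_m$. It is therefore continuous and belongs to $\mathcal F$. Membership in $\mathcal F$ after scaling is the only property of expected payments used in Lemma A.6 and in the proof that (e) implies (a). ∎

### A.5 Proof of Proposition 3.3

The weak topology on the distributions over $\Omega$ is separable and metrizable. The sets $\{p:\|\mathbb E_p\phi-\mathbb E_q\phi\|_\infty<\varepsilon\}$, with $\phi:\Omega\to\mathbb R^d$ continuous and $\|\phi(\omega)\|_1\le1$, form a neighborhood base at $q$. So, under $(\star)$, the proofs of Lemmas A.2 and A.3 apply unchanged. The resulting payoffs are continuous on each $\Omega^m$ by dominated convergence. The constructions for (b) and (c) in Section A.3 then give the contracts.

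Conversely, choose two outcomes and a continuous $\phi:\Omega\to[0,1]$ that takes the values $0$ and $1$ at them. The sets $\{\mathbb E_p\phi\le2/3\}$ and $\{\mathbb E_p\phi\ge1/3\}$ are weakly closed. Restrict a strictly proper contract for this pair to the distributions on the two outcomes. This gives (e), and hence $(\star)$. ∎

## B Proofs of Section 4

For $x<y$, write $D_{x,y}(p)=\Pi(y,p)-\Pi(x,p)$.

**Lemma B.1.** *A contract is accuracy rewarding if and only if, for all $x<y$,*
$$D_{x,y}\ge0\ \text{on }U_y,\qquad D_{x,y}\le0\ \text{on }L_x,\qquad D_{x,y}\ne0\ \text{on }L_x\triangle U_y. \tag{B.1}$$

*Proof.* Let $\Pi$ be accuracy rewarding. If $p\in L_x\cap U_y$, then $x$ and $y$ are both true, so $D_{x,y}(p)=0$. If $p\in U_y\setminus L_x$, then $x$ is false, and $y$ is either true or below all true reports. In both cases $D_{x,y}(p)>0$. The case $p\in L_x\setminus U_y$ is symmetric.

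Conversely, assume (B.1). Any two true reports have the same value. A false report lies below all true reports or above all of them, so its value is smaller than theirs. Finally, if $x<y\le z$ for all true $z$, then $p\in U_y\setminus L_x$ and $D_{x,y}(p)>0$. The other side is symmetric. ∎

### B.1 Proof of Theorem 4.1

*If part.* Every $E\subseteq\mathbb R$ has a countable subset $E'$ such that each interval $[x,y)$ or $(x,y]$ that meets $E$ also meets $E'$. Indeed, take a countable dense subset of $E$, and add the countably many points of $E$ that are isolated in $E$ from the left or from the right.

Every cut is of one of two kinds: $R^-=R\cap(-\infty,u]$ or $R^-=R\cap(-\infty,u)$, for some real $u$. It lies between $x$ and $y$ when $u\in[x,y)$ or $u\in(x,y]$, respectively.

Fix a countable base of $\mathcal P$. For each basic open set $O$ and each kind of cut, let $E$ be the set of $u$ that define a cut of this kind having a separator whose value has no zero in $O$. Select one such separator for each $u\in E'$. This gives countably many cuts $(R_k^-,R_k^+)$ with separators $g_k$, $k\ge1$. Rescale them so that $\|g_k\|\le2^{-k-1}$, and put
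$$\Pi(x)=\frac12+\sum_{k:\,x\in R_k^+}g_k .$$
This contract has payments in $[0,1]$ and finite variation.

The difference $D_{x,y}$ is the sum of the values of those $g_k$ whose cuts lie between $x$ and $y$. Each summand is nonnegative on $U_y$ and nonpositive on $L_x$. If $p\in L_x\triangle U_y$, then (S) and continuity give a cut between $x$ and $y$ with a separator whose value has no zero on some basic neighborhood of $p$. By the choice of $E'$, one of the summands is nonzero at $p$. So (B.1) holds.

*Only if part.* Let $\Pi$ be accuracy rewarding and of finite variation, and fix $x_0\in R$. Let $\sigma(x)$ be the variation of $\Pi$ between $x_0$ and $x$, taken with a negative sign if $x<x_0$. Distinct reports receive distinct securities, because the sets $A_x$ are distinct and $\Pi$ is strictly proper. So $\sigma$ is strictly increasing.

Define $H(\sigma(x))=\Pi(x)$. Variation is additive over adjacent intervals, so $H$ is $1$-Lipschitz. Extend it by continuity to the closure of $\sigma(R)$, and affinely across bounded gaps. The extension is $1$-Lipschitz on the convex hull of $\sigma(R)$.

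There are countably many samples. Hence, for almost every $t$ in the interior of this hull, all the derivatives $g_t[s]=\frac{d}{dt}H(t)[s]$ exist. Call such $t$ *good*, and set $g_t=0$ at other points. Then $\|g_t\|\le1$ and (4.1) holds. By dominated convergence, at a good $t$ the function $t\mapsto H(t)(p)$ has derivative $g_t(p)$ for every $p$.

Let $p\in A_z$. By (B.1), $H(t)(p)$ is nondecreasing for $t\le\sigma(z)$ and nonincreasing for $t\ge\sigma(z)$, first on $\sigma(R)$ and then for the extension. At a good $t$, this gives $g_t(p)\ge0$ if $\sigma(z)>t$, and $g_t(p)\le0$ if $\sigma(z)\le t$. Thus $g_t$ is a separator for the cut $(\{\sigma\le t\},\{\sigma>t\})$.

Finally,
$$D_{x,y}(p)=\int_{\sigma(x)}^{\sigma(y)}g_t(p)\,dt. \tag{B.2}$$
For $p\in L_x\triangle U_y$ this is nonzero. So $g_t(p)\ne0$ on a set of good $t\in(\sigma(x),\sigma(y))$ of positive measure. This proves (S).

*Bounded $N$.* The values of securities, restricted to $\mathcal P$, now form a finite-dimensional space, whose dual is spanned by evaluations. So there are $p_1,\dots,p_d\in\mathcal P$ and securities $b_1,\dots,b_d$ with $g(p)=\sum_ig(p_i)b_i(p)$ for every security $g$ and every $p\in\mathcal P$.

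Given any accuracy rewarding $\Pi$, the contract $\Pi'(x)=\sum_i\Pi(x,p_i)\,b_i$ has the same values on $\mathcal P$. Each coefficient $\Pi(\cdot,p_i)$ is monotone on either side of a report that is true under $p_i$. Hence $\Pi'$ has finite variation. ∎

### B.2 Proof of Corollary 4.2

With $N\equiv1$, the values of securities are the affine functions. The set on which a given report is optimal is therefore convex, which gives necessity.

For sufficiency, I verify (S). Fix reports $x<y$ and a number $u\in(x,y)$. The sets $\{\Gamma<u\}$ and $\{\Gamma\ge u\}$ are nonempty. They are also convex. Otherwise, by the intermediate value property, some value would be taken on both sides of a point of a segment but not at that point.

Two disjoint nonempty convex sets in a Euclidean space are weakly separated by an affine function that does not vanish identically on their union (Rockafellar, 1970, Theorem 11.3). So there is a security $g$ with value at most $0$ on $\{\Gamma<u\}$, at least $0$ on $\{\Gamma\ge u\}$, and not identically zero on $\mathcal P$. It remains to show that $g(p)\ne0$ whenever $\Gamma(p)\ne u$.

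Suppose $g(p)=0$ with $\Gamma(p)>u$. For any $q$ with $\Gamma(q)<u$, the open segment from $p$ to $q$ contains a point where $\Gamma=u$, and so where $g\ge0$. Hence $g(q)=0$. Thus $g$ vanishes on $\{\Gamma<u\}$.

Suppose instead that $g(p)=0$ with $\Gamma(p)<u$. For any $q$ with $\Gamma(q)\ge u$, the open segment from $p$ to $q$ contains a point where $\Gamma<u$, and so where $g\le0$. Hence $g(q)=0$. Thus $g$ vanishes on $\{\Gamma\ge u\}$.

Each of the two suppositions therefore implies the other, and together they give $g=0$ on $\mathcal P$, a contradiction. ∎

### B.3 Proof of Corollary 4.3

Suppose the sets are closed in $\mathcal P$, and let $x<y$. If $p\in U_y\setminus L_x$, apply Lemma A.3 to $O=\Delta\setminus\overline{L_x}$. The security $g_O$ is a separator for the cut with $R^-=R\cap(-\infty,x]$, and its value at $p$ is positive. If $p\in L_x\setminus U_y$, use $-g_O$ with $O=\Delta\setminus\overline{U_y}$ and the cut with $R^+=R\cap[y,\infty)$. So (S) holds.

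Conversely, let $\Pi$ be accuracy rewarding and let $p\in\mathcal P\setminus L_x$. Take a report $y>x$ that is true under $p$. The continuous function $D_{x,y}$ is positive at $p$ and nonpositive on $L_x$, so $p\notin\overline{L_x}$. The argument for $U_x$ is symmetric. ∎

### B.4 Proof of Theorem 4.4

The "only if" part of Section B.1 constructs $\sigma$ and $g_t$ satisfying (4.1) and (i)–(iii).

Conversely, (4.1) and (i) give $\|\Pi(y)-\Pi(x)\|\le\sigma(y)-\sigma(x)$, so $\Pi$ has finite variation. They also give (B.2), by Fubini's theorem. By (ii), the integrand in (B.2) is almost everywhere nonnegative when $p\in U_y$, and almost everywhere nonpositive when $p\in L_x$. By (iii), the integral is nonzero when $p\in L_x\triangle U_y$. So (B.1) holds, and $\Pi$ is accuracy rewarding. ∎
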